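\documentclass{elsarticle}

\usepackage{hyperref}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Inner}{\mathcal{U}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\Exp}{\mathbf{E}}

\begin{document}

\begin{frontmatter}

\title{Optimal Regularization Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regret of Follow the Regularized Leader is governed by the smallest range
of a strongly convex function on the decision set. Orabona and P\'al, and Kwon
and Mertikopoulos, asked how to construct a function of smallest range. We
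determine the complexity of this problem. For every norm, the optimum can be
attained within a factor $1+\epsilon$ in polynomial space. For the $\ell_p$
norms with $2<p<\infty$ and for the spectral norm, it is PSPACE-hard to
approximate the optimum within a fixed power of the dimension, even on
polytopes over which linear optimization takes polynomial time. In terms of the
horizon $T$, our gap is the largest possible. The minimax regret on a set of
diameter $D$ always lies between $\Omega(D\sqrt{T})$ and $O(DT^{1-1/p})$, and
it is PSPACE-hard to tell $DT^{1/2+\epsilon}$ from $\Omega(DT^{1-1/p})$. Under
quasi-polynomial reductions, this gap persists for polytopes given by a list of
linear inequalities. Unless PSPACE collapses to the second level of the
polynomial hierarchy, some polytopes have no near-optimal regularizer that can
be evaluated efficiently, even after unlimited preprocessing.
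\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{section:introduction}

In Online Linear Optimization (OLO), an algorithm picks points $w_1,w_2,\dots$
from a convex decision set $K$ and pays $\langle \ell_t,w_t\rangle$ for loss
vectors $\ell_t$ that it does not know in advance. Its regret is its total loss
minus the total loss of the best fixed point of $K$.

The standard way to obtain small regret is to run \textsc{Follow The
Regularized Leader} (FTRL) with a non-negative function $f$ that is
$1$-strongly convex with respect to a norm $\|\cdot\|$. Orabona and
P\'al~\cite{OP} showed that no knowledge of the losses is needed for this. Their
scale-free algorithm has regret $O(\sqrt{\sup_K f\cdot\sum_t\|\ell_t\|_*^2})$,
and no algorithm does better than $\Omega(D\sqrt{\sum_t\|\ell_t\|_*^2})$, where
$D$ is the diameter of $K$. The only choice left to the user is $f$. They posed
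this choice as an open problem, as did Kwon and Mertikopoulos~\cite{KM}: given
$K$ and $\|\cdot\|$, find the $f$ for which $\sup_K f$ is smallest. We denote
the smallest value by $S(K)$.

For the $\ell_p$ norms with $1<p\le 2$, the squared norm solves the problem
within a constant factor on every $K$. For other norms, good regularizers have
been found one decision set at a time; see, e.g., \cite{HKS,Christiano}. One
would like to have a general recipe, or at least a usable formula for $S(K)$.
We show that, as soon as $p>2$, either would have to solve a $\PSPACE$-hard
problem or collapse the polynomial hierarchy.

\begin{table}[t]
\small
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.3cm}|p{2.7cm}|p{5.9cm}|}
\hline
\textbf{Source} & \textbf{Norm(s)} & \textbf{Result} \\ \hline\hline
Standard \cite{SS} & $\ell_p$, $1<p\le2$ & Constant factor, closed form \\ \hline
\cite{GSJ} & Any (symmetric $K$) & Constant factor in time $2^{O(d^2\log d)}$ \\ \hline
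Theorem~\ref{theorem:upper} & Any & Factor $1+\epsilon$ in polynomial space, or in time $2^{O(d\log(d/\epsilon))}$ \\ \hline
Theorem~\ref{theorem:main} & $\ell_p$, $2<p<\infty$; spectral & Factor $d^{\Omega(1)}$ is $\PSPACE$-hard \\ \hline
\end{tabular}
\caption{Approximating the optimal regularizer in dimension $d$.}
\label{table:results}
\end{table}

\subsection{Previous results}

Building on Pisier's renorming theorem~\cite{Pisier}, Srebro, Sridharan and
Tewari \cite{SST} proved that some regularizer always attains the best
$\sqrt{T}$ rate up to logarithmic factors. The work closest to ours is that of
Gatmiry, Schneider and Jegelka~\cite{GSJ}. For symmetric sets, they remove the
logarithmic factors and compute a regularizer that is optimal within a constant
factor in time $2^{O(d^2\log d)}$; see Table~\ref{table:results}. They also show
that it is hard to test whether a given function is strongly convex with
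respect to a given norm. That result is about verification, and its difficulty
comes from the norm. It does not exclude an efficient construction of a good
regularizer, in particular for a fixed classical norm.

A linear optimization oracle for $K$ suffices for regret $O(\sqrt{T})$ with a
dimension-dependent constant~\cite{KV}. Limits of such oracles are known for
experts~\cite{HK} and for transductive learning~\cite{Wu}, and Blum~\cite{Blum}
gave a cryptographic separation of online from batch learning. The diameter of
a polytope is itself hard to approximate~\cite{BR,Brieden}. This is a problem
in $\mathsf{NP}$ and it plays no role here, since the diameters of our
polytopes are known within a constant factor.

In online classification, the analogue of $S(K)$ is the Littlestone
dimension~\cite{Littlestone}. Schaefer~\cite{Schaefer} proved that computing it
exactly is $\PSPACE$-complete for classes given by circuits. Hardness of
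approximation has been studied for the VC dimension of such classes~\cite{MU},
and for both dimensions when the class is given by a matrix~\cite{MR17,Man}. We
do not know of earlier $\PSPACE$-hardness results with a polynomial gap for the
Littlestone dimension.

\subsection{Overview of the Results}

Our main result is Theorem~\ref{theorem:main} in
Section~\ref{section:hardness}. Fix the $\ell_p$ norm with $2<p<\infty$, and let
the losses have dual norm at most one. The minimax regret is at least
$D\sqrt{T/8}$, and a regularizer that ignores the shape of $K$ achieves
$O(DT^{1-1/p})$. We prove that \textbf{it is $\PSPACE$-hard to decide at which
end of this interval a polytope lies}, up to a factor $T^\epsilon$ at the lower
end. The same holds for the spectral norm, where the upper end is linear
regret. The reduction takes polynomial time for polytopes presented by an
efficient linear optimization algorithm, and quasi-polynomial time for
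polytopes presented by linear inequalities.

It follows that $S(K)$ is $\PSPACE$-hard to approximate. It also follows that,
unless $\PSPACE=\Sigma_2^p$, the near-optimal regularizers of \cite{SST,GSJ}
cannot always be evaluated in polynomial time, however long one is allowed to
search for a short description of them.

The proof has three steps. In Section~\ref{section:trees}, we design an
interactive proof that stays sound when the prover chooses almost all of the
challenges. Its transcripts form a tree whose Strahler number is large for true
statements and small for false ones. In Section~\ref{section:geometry}, we turn
a tree into a polytope whose regret reflects the Strahler number. In
Section~\ref{section:descriptions}, we give short descriptions of this
polytope. As a by-product, the Littlestone dimension of a class given by a
circuit on $b$-bit inputs is $\PSPACE$-hard to approximate within
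$b^{1/2-\epsilon}$.

Finally, in Section~\ref{section:upper}, we prove the matching upper bound. For
every norm and every $K$, symmetric or not, we construct a regularizer of range
$(1+\epsilon)S(K)$ in polynomial space.

\section{Notation and Preliminaries}
\label{section:preliminaries}

Let $K\subseteq\R^d$ be a compact convex set of diameter $D$ with respect to a
norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm. The regret after $T$
rounds is
$$
\Regret_T=\sum_{t=1}^T\langle\ell_t,w_t\rangle-\min_{u\in K}\sum_{t=1}^T\langle\ell_t,u\rangle \; .
$$
The \emph{minimax regret} $V_T(K)$ is the infimum, over algorithms, of the
largest expected regret on a sequence with $\|\ell_t\|_*\le1$ for all $t$.

\subsection{Regularizers}

A \emph{regularizer} is a lower semi-continuous function $f:K\to[0,\infty)$
that is $1$-strongly convex, i.e., for all $u,v\in K$ and $a\in[0,1]$,
$$
f(au+(1-a)v)\le af(u)+(1-a)f(v)-\frac{a(1-a)}{2}\|u-v\|^2 \; .
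$$
Its \emph{range} is $\sup_K f$, and $S(K)$ is the infimum of the ranges. We
recall the following bounds from \cite{OP,SS,SST}.

\begin{proposition}[Known Bounds]
\label{proposition:known}
For every norm, $D\sqrt{T/8}\le V_T(K)\le\sqrt{2S(K)T}$ and $V_T(K)\le DT$. For
the $\ell_p$ norm with $2\le p<\infty$, $V_T(K)=O(DT^{1-1/p})$, where the
constant depends only on $p$.
\end{proposition}

\subsection{Input Models}

A family of polytopes indexed by strings is \emph{tractable} if the dimension
and the bit size of the vertices are polynomial in the length of the index, and
a polynomial-time algorithm, given the index and a rational linear function,
finds a maximizer over the polytope. Membership and the affine hull can then be
computed in polynomial time~\cite{GLS}. Polytopes given by lists of rational
linear inequalities form one tractable family.

An \emph{algorithm with preprocessing} is a polynomial-time algorithm that also
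receives an advice string of polynomial length. The advice may depend on the
index in an arbitrary way.

We reduce from the $\PSPACE$-complete problem of deciding whether a quantified
Boolean formula $\varphi$ is true. By padding, we assume that its length
$|\varphi|$ is sufficiently large.

\subsection{Trees}

Trees are finite and rooted, and their degrees are unrestricted. A
\emph{guesser} selects one child of each non-leaf node. On a downward path, it
makes a \emph{mistake} at every edge that it did not select. The \emph{rank} of
a tree is the least $r$ such that some guesser makes at most $r$ mistakes on
every downward path. It is also known as the Strahler number; cf.~\cite{EH}.

The rank of a node is the rank of its subtree. A leaf has rank $0$. If $r$ is
the largest rank among the children of $v$, then $v$ has rank $r+1$ when two
children attain $r$, and rank $r$ otherwise. By looking at a deepest descendant
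of rank at least $j+1$, we obtain the following.

\begin{proposition}[Branching]
\label{proposition:branching}
The subtree of a node of rank at least $j+1$ contains two siblings of rank at
least $j$.
\end{proposition}

A tree has \emph{$b$-bit labels} if its nodes are named by distinct strings in
$\{0,1\}^b$. A family of trees indexed by formulas is \emph{efficient} if $b$
is polynomial in $|\varphi|$ and, given $\varphi$, one can recognize labels and
compute the label of the parent in polynomial time.

\subsection{Block Norms}

An element $w=(w^{(1)},\dots,w^{(h)})$ of $E=(\R^n)^h$ consists of $h$
\emph{blocks}. We write $|w|_p$ for the $\ell_p$ norm of the vector
$(\|w^{(1)}\|_2,\dots,\|w^{(h)}\|_2)$.

In Sections~\ref{section:hardness}--\ref{section:descriptions}, $\|\cdot\|$ is
either the $\ell_p$ norm for a fixed rational $p\in(2,\infty)$, or the spectral
norm of matrices, in which case we set $p=\infty$. The next fact is standard. A
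proof is in~\ref{section:embedding-proof}.

\begin{proposition}[Embedding]
\label{proposition:embedding}
In time polynomial in $n$ and $h$ one can compute rational linear maps $J,J'$
on $E$ such that, for all $w,\ell\in E$,
$$
|w|_p\le\|Jw\|\le C_p|w|_p
\qquad\text{and}\qquad
\langle J'\ell,Jw\rangle=\langle\ell,w\rangle \; ,
$$
and $\|J'\ell\|_*\le\|\ell\|_2$ whenever $\ell$ has only one non-zero block.
The constant $C_p$ depends only on $p$.
\end{proposition}

\section{Hardness of Approximation}
\label{section:hardness}

\begin{theorem}[Hardness]
\label{theorem:main}
There is a constant $c=c(p)>0$ such that the following holds for every
$\epsilon>0$. To each formula $\varphi$ one can assign a polynomial-time
computable integer $T$ with $|\varphi|\le T\le|\varphi|^{O(1)}$, and a polytope
$K_\varphi$ of diameter $D=\Theta(T^{1/p})$, such that:
\begin{enumerate}
\item If $\varphi$ is false, then $S(K_\varphi)\le D^2T^{\epsilon}$, and hence
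$V_T(K_\varphi)\le\sqrt2\,DT^{(1+\epsilon)/2}$.
\item If $\varphi$ is true, then $V_T(K_\varphi)\ge cDT^{1-1/p}$, and hence
$S(K_\varphi)\ge\frac{c^2}{2}D^2T^{1-2/p}$.
\end{enumerate}
The polytopes can be chosen in either of two ways:
\begin{enumerate}
\item[(a)] $K_\varphi$ is given by a list of linear inequalities that is
computable in time $2^{O(\log^4|\varphi|)}$.
\item[(b)] The polytopes $K_\varphi$ form a tractable family.
\end{enumerate}
\end{theorem}

By Proposition~\ref{proposition:known}, neither of the exponents $1/2$ and
$1-1/p$ can be improved. We can also express the gap in terms of the size of
the input.

\begin{corollary}[Inapproximability]
\label{corollary:inapproximability}
There is $\gamma=\gamma(p)>0$ and a tractable family on which it is
$\PSPACE$-hard to approximate $S(K)$ within a factor $d^\gamma$. For polytopes
given by inequalities of total bit size $N$, approximation within
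$2^{\gamma(\log N)^{1/4}}$ is $\PSPACE$-hard under quasi-polynomial reductions.
Both statements also hold for $V_T(K)$, with $T$ given in unary.
\end{corollary}
\begin{proof}
Fix $\epsilon<1-2/p$. The two cases of Theorem~\ref{theorem:main} are separated
by a factor $T^{\Omega(1)}$, around a known threshold. Since $T\ge|\varphi|$, we
have $d\le T^{O(1)}$ in version (b) and $\log N=O(\log^4T)$ in version (a).
\end{proof}

One might hope to use a good regularizer without knowing its range. The next
corollary rules this out. Its proof is in~\ref{section:preprocessing-proof}.

\begin{corollary}[Preprocessing Does Not Help]
\label{corollary:preprocessing}
Consider the tractable family of Theorem~\ref{theorem:main}. There is $c'>0$
such that, unless $\PSPACE=\Sigma_2^p$, no algorithm with preprocessing does
either of the following for all false $\varphi$:
\begin{enumerate}
\item deterministically evaluate, with additive error $1/100$, a regularizer on
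$K_\varphi$ of range at most $c'D^2T^{1-2/p}$;
\item play $T$ rounds on $K_\varphi$ with expected regret at most
$c'DT^{1-1/p}$ on all rational losses of dual norm at most one.
\end{enumerate}
\end{corollary}

On these polytopes, regret $DT^{1/2+\epsilon}$ is possible. Yet no efficient
algorithm improves by more than a constant factor on the bound that holds for
all sets of the same diameter.

\subsection{Proof of the Hardness Theorem}

The proof combines three lemmas, which are proven in the next three sections.

\begin{lemma}[Hard Trees]
\label{lemma:trees}
For every $\delta>0$ there is an efficient family of trees $\Tree_\varphi$ and
a polynomial-time computable integer $T$, $|\varphi|\le T\le|\varphi|^{O(1)}$,
with the following properties. The tree has depth $h=3T$ and $b$-bit labels,
where $h\le b=O(T^{2+\delta})$. Its rank is at least $T$ if $\varphi$ is true,
and $O(T^\delta)$ if $\varphi$ is false.
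\end{lemma}

\begin{definition}
\label{definition:realization}
Let $\Tree$ be a tree of depth $h$ with $b$-bit labels, $h\le b$, and let
$\eta=1/(6b)$. A \emph{code} assigns a unit vector $c(v)\in\R^n$ to each
non-root node, so that $|\langle c(v),c(v')\rangle|\le\eta$ for distinct nodes
of equal depth. If the path from the root to $v$ visits $v_1,\dots,v_t=v$ after
the root, let
$$
W(v)=(c(v_1),\dots,c(v_t),0,\dots,0)\in E \; .
$$
The \emph{path polytope} is the convex hull of all the points $W(v)$, including
$W(\text{root})=0$. A \emph{realization} of $\Tree$ is a polytope whose
Hausdorff distance from the path polytope of some code, measured in
$|\cdot|_\infty$, is at most $\eta$. For an ordered pair $(v,v')$ of distinct
siblings of depth $t$, the \emph{sibling loss} is the vector with
$\frac12(c(v')-c(v))$ in block $t$ and zeros elsewhere.
\end{definition}

\begin{lemma}[Geometry of Realizations]
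\label{lemma:geometry}
Let $K$ be a realization of a tree of depth $h$ and rank $r$, and let
$\lambda=\lfloor\log_2(h+1)\rfloor+1$.
\begin{enumerate}
\item The diameter of $K$ with respect to $|\cdot|_p$ is between
$\frac12h^{1/p}$ and $3h^{1/p}$.
\item For every $T\le r$ there is a random sequence of $T$ sibling losses on
which every algorithm has expected regret at least $T/4$, even if it may
predict outside $K$.
\item With respect to $|\cdot|_\infty$, $K$ has a regularizer of range at most
$(r+1)\lambda^2+1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Short Descriptions]
\label{lemma:descriptions}
Let $\Tree_\varphi$ be the trees of Lemma~\ref{lemma:trees}.
\begin{enumerate}
\item[(a)] A list of linear inequalities that defines a realization of
$\Tree_\varphi$ can be computed in time $2^{O(\log^4|\varphi|)}$.
\item[(b)] There is a tractable family of realizations. Their codes are
computable in polynomial time, and they contain their path polytopes.
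\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Apply Lemma~\ref{lemma:trees} with $\delta=\epsilon/2$, take a realization $K$
from Lemma~\ref{lemma:descriptions}, and let $K_\varphi=JK$. A linear image of a
tractable family is tractable. Since $J$ is injective, inequalities for $K$
give inequalities for $JK$ by Gaussian elimination. By part 1 of
Lemma~\ref{lemma:geometry}, $D=\Theta(T^{1/p})$.

Suppose $\varphi$ is true. The images under $J'$ of the losses in part 2 have
dual norm at most one. Hence $V_T(K_\varphi)\ge T/4\ge cDT^{1-1/p}$.

Suppose $\varphi$ is false, and let $f$ be the regularizer in part 3. Since
$\|Jw\|\le C_ph^{1/p}|w|_\infty$, the function $Jw\mapsto C_p^2h^{2/p}f(w)$ is a
regularizer on $K_\varphi$. Its range is $O(D^2T^{\epsilon/2}\log^2T)$, which is
at most $D^2T^\epsilon$ for large $T$. The remaining two inequalities follow
from Proposition~\ref{proposition:known}.
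\end{proof}

\section{Hard Trees}
\label{section:trees}

It is natural to consider the tree of transcripts of an interactive proof for
$\varphi$. If $\varphi$ is true, every challenge can be answered, and so the
tree branches a lot. Ordinary soundness, however, does not make the rank small
when $\varphi$ is false. A single lucky challenge turns a false claim into a
true one, and below it the tree branches as much as before. We therefore let
the verifier keep all past claims and work on all of them in every round. A
lucky challenge then only postpones rejection by one round.

We start from the arithmetization in the proof of $\mathsf{IP}=\PSPACE$. In the
statement below, dummy variables and identity steps are added so that one
parameter bounds everything.

\begin{proposition}[Arithmetization \cite{Shamir,Shen}]
\label{proposition:arithmetization}
From $\varphi$ one can compute in polynomial time an integer $m$,
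$|\varphi|\le m\le|\varphi|^{O(1)}$, for which there are polynomials
$f_0,\dots,f_m$ over $\mathrm{GF}(2)$, in $m$ variables and of degree at most
$m$, such that over every finite field of characteristic two:
\begin{enumerate}
\item $f_0$ is the constant $1$ if $\varphi$ is true, and $0$ otherwise.
\item $f_m$ can be evaluated in polynomial time.
\item For $j<m$, a polynomial-time rule computes $f_j(x)$ from $x$,
$f_{j+1}(x^0)$ and $f_{j+1}(x^1)$. Here $x^e$ is $x$ with one coordinate,
determined by $j$, set to $e$.
\end{enumerate}
\end{proposition}

\begin{lemma}[Amplification]
\label{lemma:amplification}
Let $\Inner$ be a tree of depth $h$ and rank $r$ with $b$-bit labels, and let
$2\le R\le2^{b-1}$. There is a tree $\Inner'$ of depth at most $R(h+1)$ with
$5R^2m^2b$-bit labels whose rank is
\begin{enumerate}
\item at least $Rr$ if $\varphi$ is true;
\item at most $mr+R\,(2+\log_2(2Rm))$ if $\varphi$ is false.
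\end{enumerate}
If the trees $\Inner$ form an efficient family and $R$ is a fixed power of $m$,
then so do the trees $\Inner'$.
\end{lemma}

\begin{proof}
Identify $\{0,1\}^b$ with $\F=\mathrm{GF}(2^b)$, which can be constructed in
polynomial time~\cite{Shoup}. Fix distinct elements $a_{i,e}\in\F$ for $1\le
i\le R$ and $e\in\{0,1\}$, and let $\Delta=2Rm$.

A \emph{claim of level $j$} is a triple $(j,x,y)$ with $x\in\F^m$ and $y\in\F$.
It is true if $f_j(x)=y$. The protocol starts with the single claim $(0,0,1)$
and has at most $R$ rounds. Each round adds one claim to each of the levels
$1,\dots,m$, and claims are never removed. A round proceeds as follows.

For each $j<m$, let $(j,x_1,y_1),\dots,(j,x_s,y_s)$ be the current claims of
level $j$. Let $\gamma_j:\F\to\F^m$ be the curve of degree less than $2s$ with
$\gamma_j(a_{i,e})=x_i^e$ for all $i\le s$ and $e\in\{0,1\}$, or the zero curve
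if $s=0$. (Merging claims along a curve goes back to \cite{LFKN}.) A
\emph{message} is a tuple $G=(g_0,\dots,g_{m-1})$ of formal univariate
polynomials of degree at most $\Delta$. The \emph{honest} message consists of
$g_j^*=f_{j+1}\circ\gamma_j$. A message is \emph{legal} if
\begin{itemize}
\item all claims of level $m$ are true, and
\item for each claim $(j,x_i,y_i)$ with $j<m$, the rule of
Proposition~\ref{proposition:arithmetization} applied to $x_i$,
$g_j(a_{i,0})$ and $g_j(a_{i,1})$ returns $y_i$.
\end{itemize}
After a legal message, an arbitrary node of $\Inner$ is chosen. Its label
$a\in\F$ serves as the challenge, and the claims $(j+1,\gamma_j(a),g_j(a))$ are
added for all $j<m$.

The root of $\Inner'$ is the empty sequence. The other nodes are the sequences
$(G_1,u_1,\dots,G_i,u_i)$ with $1\le i\le R$, legal messages $G_1,\dots,G_i$,
and nodes $u_1,\dots,u_i$ of $\Inner$. To get the parent, replace $u_i$ by its
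parent, or delete $(G_i,u_i)$ if $u_i$ is the root of $\Inner$. Thus, in each
round, one edge chooses a message and enters a copy of $\Inner$. The depth is
at most $R(h+1)$. A node is described by $1+R(m(\Delta+1)+1)\le5R^2m^2$ field
elements, and legality can be tested in polynomial time.

Suppose $\varphi$ is true, and fix a guesser for $\Inner'$. Honest messages are
legal and keep all claims true. In every copy of $\Inner$, some path from the
root of the copy causes at least $r$ mistakes. Following such a path after the
honest message in each of the $R$ rounds causes at least $Rr$ mistakes.

Suppose $\varphi$ is false. At the start of a round, let $j$ be the highest
level that has a false claim. It exists because the initial claim is false. If
the round has a legal message $G$, then $j<m$. Moreover $g_j\ne g_j^*$, since
otherwise all claims of level $j$ would be true. Call a node of $\Inner$
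\emph{lucky} in this round if its label is a root of $g_j-g_j^*$. There are at
most $\Delta$ lucky nodes. If the round ends at a node that is not lucky, it
adds a false claim of level $j+1$. So, along any path of $\Inner'$, at most $m$
rounds end at a node that is not lucky.

We define a guesser inside each copy of $\Inner$. If the current node has a
lucky proper descendant, select the child whose subtree has the most lucky
nodes, as in the halving algorithm~\cite{Littlestone}. Otherwise, follow an
optimal guesser for $\Inner$. All remaining selections are arbitrary.

In one round, the edge that enters the copy causes at most one mistake. Each
mistake of the first rule at least halves the number of lucky proper
descendants, so this rule makes at most $1+\log_2\Delta$ mistakes. Once the
second rule applies, it applies for the rest of the round, and so it makes at
most $r$ mistakes. If it makes any, the round ends at a node that is not lucky.
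The total is therefore at most $R(2+\log_2\Delta)+mr$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:trees}]
Let $k=\lceil3/\delta\rceil$, $R=m^k$ and $T=R^k$. Start from a root with two
children, which has rank $1$, and give it $\lceil\log_2(2R)\rceil$-bit labels.
Apply Lemma~\ref{lemma:amplification} $k$ times.

The resulting depth is at most $R^k+\sum_{i=1}^kR^i\le3T$. The label length is
$(5R^2m^2)^k\lceil\log_2(2R)\rceil$, which is at least $3T$ and is
$O(T^2R^2\log R)$. If $\varphi$ is true, the rank is at least $T$. If $\varphi$
is false, the rank is at most
$$
m^k\bigl(1+R(2+\log_2(2Rm))\bigr)=O(R^2\log R) \; .
$$
By the choice of $k$, $R^2\log R=O(T^\delta)$. Finally, attach a path of length
$3T$ to the root. This adds one bit to the labels and at most one to the rank.
\end{proof}

\section{Geometry of Path Polytopes}
\label{section:geometry}

The main point of Lemma~\ref{lemma:geometry} is part 3. Its regularizer is
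built from three terms. A quadratic form handles the tree, an entropy handles
the inner products between code vectors, and a Euclidean term handles the
distance from the path polytope.

\begin{proof}[Proof of Lemma~\ref{lemma:geometry}]
\emph{Part 1.} Every block of a point of $K$ has norm at most $1+\eta$. If $v$
has depth $h$, then $K$ has points within $\eta$ of $W(v)$ and of $0$, and these
differ by at least $1-2\eta$ in every block. Recall that $\eta\le1/6$.

\emph{Part 2.} We maintain a node of rank at least $T-i$ after round $i$,
starting from the root. In round $i$, Proposition~\ref{proposition:branching}
gives two siblings of rank at least $T-i$ below the current node. Order them
uniformly at random as $(v,v')$, play their sibling loss $\ell_i$, and move to
$v$. Given the past, $\ell_i$ has mean zero, so the expected loss of the
algorithm is zero. Let $w\in K$ be within $\eta$ of $W(u)$, where $u$ is the
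final node. For every $i$,
$$
\langle\ell_i,w\rangle\le\frac{\langle c(v'),c(v)\rangle-1}{2}+\eta\le-\frac14 \; .
$$

\emph{Part 3.} The edges selected by an optimal guesser partition the nodes
into downward \emph{chains}, each with at most $h+1$ nodes. Number the nodes of
each chain $1,2,\dots$ from the bottom. A \emph{segment} is the set of nodes of
one chain with numbers in $(i2^j,(i+1)2^j]$, where $i\ge0$ and $0\le j<\lambda$.
Each node lies in at most $\lambda$ segments.

The path from the root to a node $u$ meets at most $r+1$ chains, and it enters
each of them at the top. Call its last node on each of these chains an
\emph{exit} of $u$. For a segment $I$, let $e_I(u)=1$ if $I$ contains an exit
of $u$, and $e_I(u)=0$ otherwise. Then $\|e(u)\|_2^2\le(r+1)\lambda$. For a node
$v$, the part of its chain from the bottom up to $v$ is a disjoint union of a
family $\mathcal{I}(v)$ of at most $\lambda$ segments. Therefore
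\begin{equation}
\label{equation:factorization}
\mathbf{1}[u\text{ is in the subtree of }v]=\sum_{I\in\mathcal{I}(v)}e_I(u) \; .
\end{equation}

For a real vector $\nu$ indexed by the nodes, let $\alpha_v$ be the sum of
$\nu$ over the subtree of $v$, and define the quadratic form
$q(\nu)=\lambda\|\sum_u\nu_ue(u)\|_2^2$. Distinct nodes of depth $t$ lie on
distinct chains. By \eqref{equation:factorization} and the Cauchy--Schwarz
inequality, the sum of $\alpha_v^2$ over these nodes is at most $q(\nu)$. The
sum of $|\alpha_v|$ over them is at most $\|\nu\|_1$. Block $t$ of
$\sum_u\nu_uW(u)$ is the sum of $\alpha_vc(v)$ over them, so its squared norm
is at most $q(\nu)+\eta\|\nu\|_1^2$. Hence the linear map
$A(\nu,y)=\sum_u\nu_uW(u)+y$ satisfies
\begin{equation}
\label{equation:domination}
|A(\nu,y)|_\infty^2\le2q(\nu)+2\eta\|\nu\|_1^2+2\|y\|_2^2 \; .
\end{equation}

Let $X$ be the set of pairs $(\mu,y)$, where $\mu$ is a probability
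distribution on the nodes and $|y|_\infty\le\eta$. Then $K\subseteq A(X)$.
Define on $X$
$$
F(\mu,y)=q(\mu)+2\eta\Bigl(\ln|\Tree|+\sum_u\mu_u\ln\mu_u\Bigr)+\|y\|_2^2 \; .
$$
Negative entropy is $1$-strongly convex with respect to $\|\cdot\|_1$. So, by
\eqref{equation:domination}, $F$ is $1$-strongly convex with respect to the
seminorm $|A(\cdot)|_\infty$. Also,
$$
0\le F\le(r+1)\lambda^2+2\eta b+h\eta^2\le(r+1)\lambda^2+1 \; .
$$
Let $f(w)=\min\{F(z):z\in X,\ Az=w\}$. This function is lower semi-continuous
because $X$ is compact. Applying the strong convexity of $F$ to the minimizers
for two points of $K$ shows that $f$ is a regularizer.
\end{proof}

The same argument applies to classification. A circuit $C$ on
$\{0,1\}^b\times\{0,1\}^b$ defines the class of concepts $C(u,\cdot)$,
$u\in\{0,1\}^b$.

\begin{corollary}[Littlestone Dimension]
For every $\epsilon>0$, it is $\PSPACE$-hard to approximate the Littlestone
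dimension of such a class within a factor $b^{1/2-\epsilon}$.
\end{corollary}
\begin{proof}
Let $C(u,\cdot)$ be the indicator of the path from the root of $\Tree_\varphi$
to $u$, where a string $u$ that is not a label stands for the root. By
Proposition~\ref{proposition:branching}, querying one of two siblings at each
step gives a complete mistake tree of depth $r$. By
\eqref{equation:factorization}, the concepts are linear threshold functions
with margin $1/2$, weights of squared norm at most $(r+1)\lambda+1$, and
features of squared norm at most $\lambda+1$. So the Perceptron makes
$O((r+1)\lambda^2)$ mistakes. Now apply Lemma~\ref{lemma:trees} with a small
$\delta$.
\end{proof}

\section{Short Descriptions}
\label{section:descriptions}

The path polytope has exponentially many vertices, and they are selected by an
arbitrary polynomial-time predicate. We use the slack $\eta$ in
Definition~\ref{definition:realization} to obtain a short description.

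\subsection{Description by Linear Inequalities}

We encode nodes by low-degree polynomials and write a linear program over
locally consistent distributions, in the style of \cite{SA,BR}. The program has
spurious solutions. We show that their spurious part has small Euclidean norm.
For this we need the plane-versus-point test of Raz and Safra~\cite{RS}, in the
form proved by Moshkovitz and Raz~\cite{MR08}.

\begin{proposition}[Low-Degree Test]
\label{proposition:ldt}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\F$
be a field of size $Q$, let $k\ge3$, and let $f:\F^k\to\F$. Assign to each
affine plane $U\subseteq\F^k$ a polynomial $g_U$ on $U$ of degree at most $k$.
If $g_U(x)=f(x)$ with probability $\beta$ for a uniformly random plane $U$ and
point $x\in U$, then some polynomial of degree at most $k$ agrees with $f$ on
at least a fraction $\beta-C_0k^{C_0}Q^{-c_0}$ of $\F^k$.
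\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lemma:descriptions}(a)]
\emph{The code.} Fix a polynomial-size circuit of fan-in two that accepts
exactly the labels of non-root nodes and outputs the label of the parent. Let
$v$ be a node with path $v_1,\dots,v_t$. The \emph{table} of $v$ has in row
$s$, for $1\le s\le t$, the values of all wires of the circuit on input $v_s$.
All its other entries are zero. Indexing rows and columns in binary, we view a
table as a function on $\{0,1\}^k$, where $3\le k=O(\log|\varphi|)$.

Let $\theta=\eta^2/(100h)$. Choose a field $\F$ whose size $Q$ is a power of
four, polynomial in $|\varphi|$, and so large that
$$
\zeta:=k/Q\le\theta^3/12
\qquad\text{and}\qquad
C_0k^{C_0}Q^{-c_0}\le\theta \; .
$$
In this proof, all polynomials have degree at most $k$. Two distinct
polynomials on an affine subspace agree on at most a fraction $\zeta$ of it.
For a polynomial $P$ on $\F^k$, let $c(P)\in\R^{\F^k\times\F}$ be $Q^{-k/2}$
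times the indicator of its graph. Let $P_v$ be the multilinear extension of the
table of $v$. Then $c(v)=c(P_v)$ is a code.

This code has two local properties. First, for each $t$, the functions $P_v$
with $v$ of depth $t$ are exactly the functions $P:\F^k\to\F$ that pass a list
of \emph{tests of level $t$}, each of which reads at most three points. The
tests say that:
\begin{itemize}
\item rows $1,\dots,t$ are accepting Boolean computations, checked gate by
gate, and all other entries of the table are zero;
\item the output of each of these rows equals, bit by bit, the input of the
previous row, or the label of the root for row $1$;
\item $P(x)=(1-x_i)P(x|_{x_i=0})+x_iP(x|_{x_i=1})$ for all $x\in\F^k$ and all $i$.
\end{itemize}
Second, write $y=(y',y'')\in\F^k$, separating row and column variables. Let
$y^{[t]}$ be $y$ with $y'$ replaced by the binary expansion of $t$, and let
$\chi_t(y')$ be the multilinear indicator of that expansion. The table of the
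parent $v^-$ of a node $v$ of depth $t$ is obtained by erasing row $t$. Hence
\begin{equation}
\label{equation:parent}
P_{v^-}(y)=P_v(y)-\chi_t(y')P_v(y^{[t]}) \; .
\end{equation}

\emph{The linear program.} For each level $t=1,\dots,h$ there are non-negative
variables $\mu_{t,x}(a)$ and $\nu_{t,U}(g)$. Here $x\in\F^k$, $a\in\F$, $U$ is
an affine subspace of dimension two or three, and $g$ is a polynomial on $U$.
We require $\nu_{t,U}(g)=0$ if $g$ fails a test of level $t$ whose points lie
in $U$. Viewing $\nu_{t,U}$ as a measure, we also require
\begin{align}
\textstyle\sum_a\mu_{t,x}(a)&\le1 \; , \nonumber \\
\nu_{t,U}\{g:g(x)=a\}&=\mu_{t,x}(a) && (x\in U) \; , \label{equation:marginal}\\
\nu_{t,U}\{g:g(y)-\chi_t(y')g(y^{[t]})=a\}&\le\mu_{t-1,y}(a) && (y,y^{[t]}\in U,\ t\ge2) \; . \label{equation:flow}
\end{align}
The program has size $h\,Q^{O(k^3)}=2^{O(\log^4|\varphi|)}$. To a solution we
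associate the point $w$ with blocks $w^{(t)}=Q^{-k/2}(\mu_{t,x}(a))_{x,a}$.

Each $W(v)$ arises in this way. Use unit masses on the restrictions of
$P_{v_s}$ at the levels $s$ up to the depth of $v$, and zero at the other
levels. Constraint \eqref{equation:flow} holds by \eqref{equation:parent}.
Conversely, fix any solution. We show in four steps that $w$ is within $\eta/2$
of the path polytope.

\emph{Step 1: few polynomials are heavy.} Fix $t$ and omit it from the
notation. For a polynomial $P$ on $\F^k$, let
$$
a_P=\Exp_x\mu_x(P(x))=\langle c(P),w^{(t)}\rangle \; ,
$$
where $x$ is uniform in $\F^k$. Call $P$ \emph{heavy} if $a_P\ge\theta$. For
distinct $P_1,\dots,P_j$, the sum $\sum_i\mu_x(P_i(x))$ is at most one plus the
number of pairs that agree at $x$. So $\sum_ia_{P_i}\le1+j^2\zeta/2$. Taking
$j=2/\theta$ shows that there are fewer than $2/\theta$ heavy polynomials.
Consequently, the sum of $a_P$ over them is at most $1+\theta$.

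\emph{Step 2: heavy polynomials encode nodes.} Fix any plane $Y$. Let $U$ be a
uniformly random three-dimensional affine subspace that contains $Y$. A uniform
point of $U$ is within total variation distance $1/Q\le\zeta$ of a uniform
point of $\F^k$. Each $g\ne P|_U$ agrees with $P$ on at most a fraction $\zeta$
of $U$. Thus \eqref{equation:marginal} gives, for every $P$ and every $Y$,
\begin{equation}
\label{equation:rigidity}
\Exp_U\nu_U(P|_U)\ge a_P-2\zeta \; .
\end{equation}
If $P$ is heavy, the right side is positive. Choosing $Y$ through the points of
a test shows that $P$ passes this test. Hence $P=P_v$ for a node $v$ of depth
$t$. We write $a_v$ for $a_{P_v}$, computed at the level equal to the depth of
$v$, and call $v$ heavy if $a_v\ge\theta$.

Choosing $Y$ through a point $x$ gives $\mu_x(P(x))\ge a_P-2\zeta$ for every
$x$. The mean of $\mu_x(P(x))$ is $a_P$, so its mean absolute deviation is at
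most $4\zeta$. Since its values lie in $[0,1]$,
\begin{equation}
\label{equation:variance}
\Exp_x\mu_x(P(x))^2\le a_P^2+4\zeta \; .
\end{equation}

\emph{Step 3: the remainder is small.} Call $a\in\F$ \emph{unexplained} at $x$
if no heavy $P$ has $P(x)=a$. Draw a random function $f$ with independent
values. The value $f(x)$ is each unexplained $a$ with probability $\mu_x(a)$,
and with the remaining probability it is uniform in $\F$. Every polynomial,
heavy or not, agrees with $f$ on an expected fraction at most
$\theta+1/Q\le2\theta$ of the points. There are at most $Q^{4^k}$ polynomials.
By Hoeffding's inequality, the probability that one of them has agreement above
$3\theta$ is at most $Q^{4^k}\exp(-2\theta^2Q^k)\le\theta$. So the largest
agreement has expectation at most $4\theta$.

For each plane $U$, draw $g_U$ from $\nu_U$, putting the missing mass on the
zero polynomial. By \eqref{equation:marginal}, for fixed $f$, the expected
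success probability in Proposition~\ref{proposition:ldt} is at least
$\Exp_x\mu_x(f(x))$. Applying the proposition and averaging over $f$, we get
$$
\Exp_x\sum_{a\text{ unexplained at }x}\mu_x(a)^2\le\Exp_f\Exp_x\mu_x(f(x))\le5\theta \; .
$$
With \eqref{equation:variance}, this gives
$\|w^{(t)}\|_2^2\le\sum a_v^2+8\zeta/\theta+5\theta$, where sums run over the
heavy nodes of depth $t$. Also, $\|\sum a_vc(v)\|_2^2\le\sum a_v^2+4\zeta$ and
$\langle w^{(t)},\sum a_vc(v)\rangle=\sum a_v^2$. Therefore
\begin{equation}
\label{equation:remainder}
\Bigl\|w^{(t)}-\sum a_vc(v)\Bigr\|_2^2\le5\theta+8\zeta/\theta+4\zeta\le6\theta \; .
\end{equation}

\emph{Step 4: the weights almost form a flow.} Let $v$ have depth $t-1\ge1$,
and let $u_1,\dots,u_j$ be distinct heavy children of $v$. Fix $y\in\F^k$,
choose $Y$ through $y$ and $y^{[t]}$, and draw $U$ as in Step 2. By
\eqref{equation:parent}, each $P_{u_i}|_U$ is counted on the left side of
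\eqref{equation:flow} with $a=P_v(y)$. Any two of these restrictions coincide
with probability at most $2\zeta$, because they would then agree at a uniform
point of $U$. By \eqref{equation:rigidity} and $j\le2/\theta$,
$$
\mu_{t-1,y}(P_v(y))\ge\sum_ia_{u_i}-2j\zeta-j^2\zeta\ge\sum_ia_{u_i}-\theta \; .
$$
Averaging over $y$ gives $a_v\ge\sum_ia_{u_i}-\theta$. By Step 1, this also
holds at the root if we put $a_{\text{root}}=1$.

For $v$ of depth $t$, define $\alpha_v=\max\{a_v-t\theta,0\}$. Then
$\alpha_{\text{root}}=1$, and a non-root node with $\alpha_v>0$ is heavy. By the
last inequality, $\alpha_v$ is at least the sum of $\alpha$ over the children
of $v$. The differences form a probability distribution on the nodes, and the
subtree of $v$ has probability $\alpha_v$. Hence the point whose $t$-th block is
$\sum\alpha_vc(v)$ lies in the path polytope. On the heavy nodes of depth $t$,
the numbers $a_v-\alpha_v$ lie in $[0,h\theta]$ and sum to at most $2$. So
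$$
\Bigl\|\sum(a_v-\alpha_v)c(v)\Bigr\|_2^2\le2h\theta+4\zeta\le3h\theta \; .
$$
With \eqref{equation:remainder}, the distance in each block is at most
$\sqrt{6\theta}+\sqrt{3h\theta}\le5\sqrt{h\theta}=\eta/2$.

\emph{Removing the projection.} Let $N$ be the number of variables $\nu$. Each
of them lies in $[0,1]$. Multiply them by $\eta/(2N)$ and append them to the
first block, padding the other blocks and the code with zeros. This moves every
point by at most $\eta/2$. The feasible set of the program is now itself a
realization.
\end{proof}

\subsection{Description by an Optimization Algorithm}

Here we enlarge the path polytope slightly, so that a node matters for a linear
objective only if its code vector is correlated with the objective. Such nodes
can be found by list decoding.

\begin{proposition}[List Decoding \cite{GS}]
\label{proposition:gs}
Given $b\ge1$ and $i$ distinct points of $\F\times\F$, one can list all
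univariate polynomials of degree at most $b$ whose graph contains more than
$\sqrt{bi}$ of the points, in time polynomial in $b$ and $|\F|$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lemma:descriptions}(b)]
Let $Q=|\F|$ be a power of four, polynomial in $b$, with $4b^2(1+2\ln
Q)\le\eta^2Q$. Read the label of $v$ as the coefficients of a polynomial of
degree less than $b$. Let $c(v)\in\R^{\F\times\F}$ be $Q^{-1/2}$ times the
indicator of its graph. Inner products are at most $b/Q\le\eta$, so this is a
code.

Let $\omega_i=bQ^{-1/2}/\lfloor\sqrt i\rfloor$ for $1\le i\le Q^2$, so that
$\|\omega\|_2\le\eta$. Let $B$ be the convex hull of all signed permutations of
$\omega$. Let $K$ be the convex hull of the sets
$$
K_v=\{c(v_1)\}\times\dots\times\{c(v_t)\}\times B^{h-t} \; ,
$$
where $v$ ranges over all nodes and $v_1,\dots,v_t$ is the path of $v$. Then
$K$ is a realization, it contains the path polytope, and its vertices have
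polynomial bit size.

For $x\in\R^{\F\times\F}$, let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values
of its coordinates in decreasing order. The maximum of $\langle x,\cdot\rangle$
over $B$ is $\beta(x)=\sum_i\omega_ix_i^*$. For each $i$, apply
Proposition~\ref{proposition:gs} to the first $i$ coordinates in this order,
and let $L(x)$ be the union of the lists. Suppose the polynomial of $v$ is not
in $L(x)$. Then, for every $i$, the first $i$ coordinates of $c(v)$ sum to at
most $\sqrt{bi/Q}\le\omega_1+\dots+\omega_i$. Summation by parts gives $\langle
x,c(v)\rangle\le\beta(x)$.

Now let $x\in E$ be an objective. Its maximum over $K_v$ is
$$
\sum_{s\le t}\langle x^{(s)},c(v_s)\rangle+\sum_{s>t}\beta(x^{(s)}) \; .
$$
If $v$ has depth $t\ge1$ and its polynomial is not in $L(x^{(t)})$, replacing
$v$ by its parent does not decrease this value. So it suffices to compare the
root with the nodes of depth $t$ found in $L(x^{(t)})$, for $t=1,\dots,h$. This
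takes polynomial time.
\end{proof}

\section{Upper Bound}
\label{section:upper}

In this section the norm is arbitrary. We assume that
$[-1,1]^d\subseteq K\subseteq[-B,B]^d$. For a tractable family, this can be
arranged in polynomial time with $B=4d+1$. Indeed, move a vertex to the origin,
pass to the affine hull, and use a $2$-approximate barycentric
spanner~\cite{AK} as a basis. Then $[0,1/d]^d\subseteq K\subseteq[-2,2]^d$, and
it remains to translate and rescale.

\begin{theorem}[Optimal Regularizer in Polynomial Space]
\label{theorem:upper}
Let $\epsilon\in(0,1)$. There is a regularizer on $K$ of range at most
$(1+\epsilon)S(K)$ that can be evaluated in space polynomial in $d$, $B$,
$1/\epsilon$ and the bit size of the input, given a membership test for $K$ and
a procedure that approximates the norm. Within the same space one can compute a
number $s$ with $s\le S(K)\le(1+\epsilon)s$. Alternatively, both tasks take
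$(2dB/\epsilon)^{O(d)}$ operations.
\end{theorem}

Together with Corollary~\ref{corollary:inapproximability}, this shows that
approximating $S(K)$ on tractable families is $\PSPACE$-complete, for the norms
of Theorem~\ref{theorem:main} and all factors between $1+\epsilon$ and
$d^\gamma$. The proof truncates Pisier's martingale construction~\cite{Pisier}
and then smooths the result. Smoothing is also used in \cite{GSJ}.

\begin{proof}
Assume that $\epsilon$ is rational. Let $\theta=\epsilon/5$, $\sigma=\theta/6$
and $M=d/\sigma$. Let $1/\delta=\lceil10M^3dB^2/\theta\rceil$ and
$n=\delta^{-3}$. Let $\Gamma=K\cap\delta^2\mathbb{Z}^d$, and let $N(z)$ be a
dyadic rational with $(1-1/n)\|z\|^2\le N(z)\le\|z\|^2$. Define functions on
$\Gamma$ by $g_0=0$ and
$$
g_{j+1}(y)=\max_{z\,:\,y\pm z\in\Gamma}\frac{g_j(y+z)+g_j(y-z)+N(z)}{2} \; .
$$
They are non-decreasing in $j$. By induction, $g_j\le\sup_Kf-f$ for every
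regularizer $f$. Hence $s=\max_\Gamma g_n$ satisfies $s\le S(K)$. For each
corner $z$ of $[-1,1]^d$, we have $s\ge g_1(0)\ge\|z\|^2/4$. By convexity,
\begin{equation}
\label{equation:norm-bound}
\|z\|^2\le4s\|z\|_\infty^2\qquad\text{for all }z\in\R^d \; .
\end{equation}

Let $g=\frac1n\sum_{j<n}g_j$, so that $0\le g\le s$. Averaging the recursion
over $j<n$ gives, whenever $y,y\pm z\in\Gamma$ and $\|z\|_\infty\le1$,
\begin{equation}
\label{equation:midpoint}
2g(y)-g(y+z)-g(y-z)\ge N(z)-\frac{2s}{n}\ge\|z\|^2-6s\delta^3 \; .
\end{equation}

Extend $g$ by zero to $\delta^2\mathbb{Z}^d$, and let $[x]$ be the lattice point
nearest to $x$. Let $\xi$ be the sum of four independent uniform points of
$[-\sigma,\sigma]^d$, and let $G(x)=\Exp g([x+\xi])$. The first convolution
makes the function continuous, and each further one adds a derivative. Thus $G$
is three times continuously differentiable, and its partial derivatives of
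order $j\le3$ are bounded by $s/\sigma^j$. In particular,
$|\nabla^jG(x)[z_1,\dots,z_j]|\le sM^j\prod_i\|z_i\|_\infty$.

Let $x\in(1-\theta)K$, so that $x+[-\theta,\theta]^d\subseteq K$. Let
$\|u\|_\infty=\delta$ and $z=[u]$. Then $\|z\|_\infty\le\delta$ and
$\|u-z\|_\infty\le\delta^2$. The points $[x+\xi]$ and $[x+\xi]\pm z$ always lie
in $\Gamma$. So \eqref{equation:midpoint} holds with $G$ and $x$ in place of
$g$ and $y$. By Taylor's theorem,
$$
-\nabla^2G(x)[z,z]\ge\|z\|^2-6s\delta^3-\tfrac13sM^3\delta^3 \; .
$$
Replacing $z$ by $u$ changes the left side by at most $2sM^2\delta^3$. By
\eqref{equation:norm-bound}, it changes the squared norm by at most
$8s\delta^3$. By homogeneity, for all $u\in\R^d$,
$$
-\nabla^2G(x)[u,u]\ge\|u\|^2-20sM^3\delta\|u\|_\infty^2\ge\|u\|^2-\frac{2\theta s}{dB^2}\|u\|_2^2 \; .
$$
Hence $F(x)=s-G(x)+\frac{\theta s}{dB^2}\|x\|_2^2$ is $1$-strongly convex on
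$(1-\theta)K$, and its values there lie in $[0,(1+\theta)s]$. The function
$f(w)=F((1-\theta)w)/(1-\theta)^2$ is a regularizer on $K$. Its range is at
most $\frac{1+\theta}{(1-\theta)^2}s\le(1+\epsilon)s$.

The recursion for $g_j$ has polynomial depth, and the points of $\Gamma$ have
polynomial bit size. So depth-first evaluation takes polynomial space. The
value $G(x)$ is the sum over $y\in\Gamma$ of $g(y)\Pr[[x+\xi]=y]$, and each
probability is a product of $d$ explicit piecewise polynomials. If the tables
of the $g_j$ are stored instead, the number of operations is polynomial in $n$
and $|\Gamma|$, which is $(2dB/\epsilon)^{O(d)}$.
\end{proof}

\section{Conclusions}
\label{section:conclusions}

We have determined the complexity of choosing the best regularizer. A
regularizer that is optimal within $1+\epsilon$ can always be evaluated in
polynomial space. Among the $\ell_p$ norms with $1<p<\infty$, there is a sharp
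threshold at $p=2$. Up to the threshold, one formula is optimal within a
constant factor on all decision sets. Beyond it, it is $\PSPACE$-hard to decide
whether the lower bound of Orabona and P\'al is nearly tight or as far from
tight as it can be.

Three questions remain. First, our gap is optimal in $T$, but we do not know
the best exponent of $d$. Second, for polytopes given by inequalities our
reduction is only quasi-polynomial, because of the size of the low-degree test.
Third, we do not cover the $\ell_\infty$ norm of vectors, for which
Proposition~\ref{proposition:embedding} fails.

\appendix

\section{Proofs for Preliminaries}
\label{section:embedding-proof}

\begin{proof}[Proof of Proposition~\ref{proposition:embedding}]
For the spectral norm, let $Jw=J'w$ be the block-diagonal $h\times hn$ matrix
whose diagonal blocks are the rows $w^{(1)},\dots,w^{(h)}$. Its singular values
are the numbers $\|w^{(t)}\|_2$, which gives all the claims.

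For $p<\infty$, fix an even integer $k\ge p$. Let $\Sigma$ be a $k$-wise
independent multiset of $N=n^{O(k)}$ vectors in $\{-1,1\}^n$~\cite{ABI}, and
let $Z=\lfloor N^{1/p}\rfloor$. The map $J$ replaces each block $x$ by
$(\langle\sigma,x\rangle/Z)_{\sigma\in\Sigma}$, and $J'=(Z^2/N)J$.

For uniform $\sigma\in\Sigma$, we have
$\Exp\langle\sigma,x\rangle\langle\sigma,y\rangle=\langle x,y\rangle$, which
gives the identity for inner products. By Khinchin's inequality,
$\Exp\langle\sigma,x\rangle^k\le k^{k/2}\|x\|_2^k$. So the $L_p$ norm of
$\langle\sigma,x\rangle$ is between $\|x\|_2$ and $\sqrt k\|x\|_2$, and we can
take $C_p=2\sqrt k$. Finally, let $q=p/(p-1)<2$. If $\ell$ has one non-zero
block, then $\|J'\ell\|_q\le(Z/N)N^{1/q}\|\ell\|_2\le\|\ell\|_2$.
\end{proof}

\section{Proof for Algorithms with Preprocessing}
\label{section:preprocessing-proof}

\begin{proof}[Proof of Corollary~\ref{corollary:preprocessing}]
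Write $K_\varphi=JK$. Since $D=\Theta(T^{1/p})$, we can choose $c'$ so that the
range in the statement is at most $T/40$ and the regret is at most $T/5$. We
may assume $T>20$. For each of the two tasks we give a family of
polynomial-time checks, indexed by strings of polynomial length, such that
$\varphi$ is false if and only if some advice passes all the checks. This puts
a $\PSPACE$-complete problem in $\Sigma_2^p$. The idea of using an efficient
learner as a certificate is similar to an observation in \cite{MR17}.

\emph{Regularizers.} Let $\tilde f(w)$ be the output of the algorithm at $Jw$.
There is a check for each pair $w,w'\in K$ with $|w-w'|_\infty\ge1$ whose
coordinates are multiples of $2^{-T}Q^{-1/2}$. It requires that the values of
$\tilde f$ at $w$, $w'$ and their midpoint lie in $[-1,T/20]$, and that
$$
\tilde f\Bigl(\frac{w+w'}{2}\Bigr)\le\frac{\tilde f(w)+\tilde f(w')}{2}-\frac1{10} \; .
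$$
If $\varphi$ is false, the correct advice passes, because
$\frac18-\frac{2}{100}>\frac1{10}$.

If $\varphi$ is true, repeated use of Proposition~\ref{proposition:branching}
gives a complete binary tree of height $T$, each of whose branchings is a pair
of siblings $v,v'$ of $\Tree_\varphi$. Place $W(u)$ at each of its leaves $u$,
and at each inner vertex place the midpoint of the two points below it. These
two points have blocks $c(v)$ and $c(v')$ in the same position, so their
distance is at least $\sqrt{2-2\eta}\ge1$. If all checks passed, the value of
$\tilde f$ at the top point would be at most $T/20-T/10<-1$, a contradiction.

\emph{Learners.} There is a check for each of the at most $2^{2bT}$ sequences
of $T$ sibling losses. The advice is extended by polynomially many random
seeds. The check runs the algorithm with each seed on the images of the losses
under $J'$, reading a malformed prediction as zero. It requires that the
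average regret be less than $T/4$. The regret can be computed because the
family is tractable.

If $\varphi$ is false, then with the correct advice each run has regret in
$[-DT,DT]$ and expected regret at most $T/5$. By Hoeffding's inequality and a
union bound, some choice of seeds passes all the checks. If $\varphi$ is true,
the averaged predictions form a deterministic algorithm, and it fails some
check by part 2 of Lemma~\ref{lemma:geometry}.
\end{proof}

\end{document}
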